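# A Spectral Solvability Condition for Systems of Extended Mixed Variational-Like Inequalities and Proximal Operators without Diagonal Quasi-Concavity

Claude

*Autonomous unpublished manuscript*

We strengthen the solvability theorem of Ahmad and Rahaman for systems of extended nonlinear mixed variational-like inequalities in real Hilbert spaces. Let $\zeta$ be an antisymmetric, strongly monotone kernel with $\|\zeta(p,q)\|\le\tau\|p-q\|$. Without diagonal quasi-concavity, we prove that the relaxed proximal operator of a $\zeta$-convex functional is everywhere defined if $\zeta$ has a locally Lipschitz derivative, or if $\zeta$ is continuous and the space is finite-dimensional. Continuity alone does not suffice in infinite dimensions. Next, we consider systems with Lipschitz data, strongly monotone inner mappings, and everywhere defined proximal operators whose dependence on the state is dominated by that monotonicity. Such a system is uniquely solvable if certain block moduli are positive and an associated matrix has spectral radius less than one. This condition is weaker than the earlier one. For linear finite-dimensional data, it is also necessary for solvability with all admissible functionals and couplings. Under the same condition, a suitably tuned iterative scheme converges linearly, and its continuous version is globally exponentially stable.

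## 1. Introduction

A variational-like inequality is obtained from a variational inequality [2] by replacing the difference $q-p$ with a kernel $\zeta(q,p)$, in order to accommodate nonconvex functionals. The classical resolvent method rests on the theorems of Minty [3] and Moreau [4], which guarantee that proximal operators are everywhere defined. For a general kernel, this guarantee has to be established anew.

Ding and Luo [5] did so under a $0$-diagonal quasi-concavity ($0$-DQCV) hypothesis in the sense of Zhou and Chen [7]. Rahaman et al. [6] extended their result to relaxed proximal operators. Elsewhere, surjectivity is made part of the definition of the operators considered [8]. The $0$-DQCV hypothesis is restrictive: it forces every functional that is $\zeta$-subdifferentiable at all points to have convex sublevel sets (Remark 1).

Using the operator of [6], Ahmad and Rahaman [1] introduced the system of extended nonlinear mixed variational-like inequalities (SENMVLI). Their main result [1, Theorem 2] gives a unique solution when a particular fixed point mapping is a contraction. Better conditions are known in special cases with $\zeta(q,p)=q-p$. For a single quasi-variational inequality with a $\mu$-strongly monotone, $L$-Lipschitz operator, Nesterov and Scrimali [9] require only $\xi<\mu/L$, where $\xi$ measures the dependence of the projection on the state. For translated sets and gradient operators, Wachsmuth [10] obtained the threshold $2\sqrt{\mu L}/(\mu+L)$. For systems on fixed convex sets, Scutari et al. [11] use a P-matrix condition.

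In this article, we improve both ingredients of [1, Theorem 2]. Theorem 1 constructs the proximal operator of a $\zeta$-convex functional without $0$-DQCV. It covers continuous kernels in finite dimensions and regular kernels (Definition 2) in every Hilbert space. Theorem 2 shows that continuity alone is insufficient in infinite dimensions, even for a linear functional. Theorem 3 proves unique solvability of the system under assumptions (H1)–(H4) below and a spectral condition. It contains [1, Theorem 2], the two thresholds above, and the unweighted condition of [11]. Theorem 4 shows that the spectral condition is exact for linear finite-dimensional data, when the functionals and couplings are allowed to vary. Under the hypotheses of Theorem 3, Theorems 5 and 6 give a convergent iterative scheme and an exponentially stable dynamical system. The dynamical system of [1] can be unstable under these hypotheses.

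The proofs use several classical ideas: the construction of subgradients by a variational principle [13, 14], Graves' iteration [15], the method of continuity [16], Robinson's normal map [17], and the separation of time scales [18].

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\bar B(o,R)$ for the closed ball with center $o$ and radius $R$.

**Definition 1** (cf. [1, 5]). A mapping $\zeta:H\times H\to H$ is a *kernel* if there are $\delta,\tau>0$ such that, for all $p,q\in H$,
$$\zeta(p,q)=-\zeta(q,p),\qquad \|\zeta(p,q)\|\le\tau\|p-q\|,\qquad \langle\zeta(p,q),p-q\rangle\ge\delta\|p-q\|^2. \tag{1}$$
In particular, $\|\zeta(p,q)\|\ge\delta\|p-q\|$.

**Definition 2.** A kernel is *regular* if it is locally Lipschitz on $H\times H$ and each point of $H$ has a neighborhood $U$ and a constant $C$ such that
$$\|\zeta(x,a)-\zeta(p,a)-\zeta(x,p)\|\le C\|x-p\|\,\|p-a\|,\qquad x,p,a\in U. \tag{2}$$

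A kernel with a locally Lipschitz Fréchet derivative is regular. Indeed, the vector in (2) equals $\int_0^1[D_1\zeta(x_s,a)-D_1\zeta(x_s,p)](x-p)\,ds$, where $x_s=p+s(x-p)$. The kernel $k(p)-k(q)$ is also regular for every Lipschitz, strongly monotone mapping $k$.

**Definition 3** (see [5]). For a proper functional $\psi:H\to\mathbb R\cup\{+\infty\}$ and $p\in\operatorname{dom}\psi$, put
$$\partial_\zeta\psi(p)=\{u\in H:\ \psi(q)\ge\psi(p)+\langle u,\zeta(q,p)\rangle\ \text{ for all }q\in H\}.$$
Outside $\operatorname{dom}\psi$, this set is empty.

**Definition 4.** A proper lower semicontinuous functional $\psi$ is *$\zeta$-convex* if, for every $p\in H$ and every real $t<\psi(p)$, there is $u\in H$ with
$$\psi(q)\ge t+\langle u,\zeta(q,p)\rangle,\qquad q\in H. \tag{3}$$

This is an extended-valued form of Hanson's invexity [12]. It holds for every real-valued lower semicontinuous functional that is $\zeta$-subdifferentiable at all points. For a linear kernel $\zeta(p,q)=C(p-q)$, it holds for every proper lower semicontinuous convex functional.

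Adding two subgradient inequalities gives
$$\langle u-v,\zeta(p,q)\rangle\ge0,\qquad u\in\partial_\zeta\psi(p),\ v\in\partial_\zeta\psi(q). \tag{4}$$
Suppose that $F$ is $L$-Lipschitz and *$\zeta$-strongly monotone*, that is, $\langle Fp-Fq,\zeta(p,q)\rangle\ge c\|p-q\|^2$ with $c>0$. For $u,v$ as in (4) and $y=(Fp+u)-(Fq+v)$, it follows that
$$\|p-q\|\le\frac{\tau}{c}\|y\|,\qquad \|u-v\|\le\Big(1+\frac{L\tau}{c}\Big)\|y\|. \tag{5}$$

**Definition 5** (cf. [6]). Let $T$ be Lipschitz with $\langle Tp-Tq,\zeta(p,q)\rangle\le-\alpha\|p-q\|^2$, where $\alpha\ge0$. For $\rho>0$, the *relaxed $\zeta$-proximal operator* of $\psi$ is $(I-T+\rho\,\partial_\zeta\psi)^{-1}$.

By (5), this operator is single-valued and $\tau/(\alpha+\delta)$-Lipschitz on its domain.

**Lemma 1** (see [13]). *Let $\Theta$ be proper, lower semicontinuous, and bounded below on $H$. For $a\in\operatorname{dom}\Theta$ and $\varepsilon>0$, there is $p$ such that $\Theta(p)\le\Theta(a)$ and $\Theta(x)\ge\Theta(p)-\varepsilon\|x-p\|$ for all $x$.*

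**Lemma 2** (cf. [2]). *Let $U=\bar B(o,R)$ and $E:U\to H$. Suppose that $E$ is Lipschitz and strongly monotone, or that $E$ is continuous and $\dim H<\infty$. If $E(p)$ is never a nonpositive multiple of $p-o$ on the boundary of $U$, then $E$ has a zero.*

*Proof.* For small $\gamma>0$, the mapping $p\mapsto\operatorname{proj}_U(p-\gamma E(p))$ has a fixed point, by Banach's or Brouwer's theorem. The boundary condition makes this point interior, so $E$ vanishes there. □

The next lemma is a nonlinear local form of the method of continuity [16, Theorem 5.2].

**Lemma 3.** *Let $(X,d)$ be a metric space and $G_t=G_0+tD:X\to H$, where $D$ is $\ell$-Lipschitz. Suppose that $d(a,b)\le K\|G_ta-G_tb\|$ for all $a,b\in X$ and $t\in[0,1]$. Let $N\ge2K\ell$ be a positive integer. If $G_0(X)\supset\bar B(G_0a,r)$, then $G_t(X)\supset\bar B(G_ta,2^{-N}r)$ for all $t\in[0,1]$. In particular, if $G_0$ is onto, then every $G_t$ is onto.*

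*Proof.* Suppose that $G_s(X)\supset\bar B(G_sa,r)$, $|t-s|\le1/N$, and $\|y-G_ta\|\le r/2$. On this ball, the mapping $w\mapsto y-(t-s)D(G_s^{-1}w)$ is $\frac12$-Lipschitz and moves the center by at most $r/2$. It therefore has a fixed point $w$, and $G_t(G_s^{-1}w)=y$. Apply this step $N$ times. □

## 3. Existence of the Relaxed Proximal Operator

The $0$-DQCV hypothesis provides a form of convexity in the test point $q$. We use instead the linearity of (3) in $u$. We first show that a local approximate subgradient is close to a global exact one.

**Lemma 4.** *Let $\zeta$ be regular, $\psi$ be $\zeta$-convex, $p\in\operatorname{dom}\psi$, $w\in H$, and $\varepsilon\ge0$. Suppose that*
$$\psi(x)\ge\psi(p)+\langle w,\zeta(x,p)\rangle-\varepsilon\|\zeta(x,p)\| \tag{6}$$
*for all $x$ near $p$. Then some $u\in\partial_\zeta\psi(p)$ satisfies $\|u-w\|\le\varepsilon$.*

*Proof.* Take finitely many $q_j\in\operatorname{dom}\psi$ and weights $\lambda_j\ge0$ with sum one. Put
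$$a=\sum_j\lambda_j\psi(q_j),\qquad V(x)=\sum_j\lambda_j\zeta(q_j,x).$$
On a small closed ball $U$ centered at $p$, both $V$ and $\zeta(\cdot,p)$ are Lipschitz, and $\zeta(\cdot,p)$ is strongly monotone by (1) and (2). Hence $E_s=\zeta(\cdot,p)-sV$ is strongly monotone on $U$ for small $s>0$. Moreover,
$$\langle E_s(x),x-p\rangle\ge\|x-p\|\Big(\delta\|x-p\|-s\sup_U\|V\|\Big).$$
By Lemma 2, $E_s$ has a zero $x_s$ for small $s$. The last inequality shows that $x_s\to p$ as $s\downarrow0$.

Let $t<\psi(x_s)$, and apply (3) at $x_s$. Add the inequalities for $q=p$ and $q=q_j$ with weights $1$ and $s\lambda_j$. The terms containing $u$ cancel, since $\zeta(p,x_s)+sV(x_s)=0$. Thus $\psi(p)+sa\ge(1+s)t$, and so
$$\psi(x_s)-\psi(p)\le\frac{s}{1+s}\,(a-\psi(p)).$$
Insert $x=x_s$ in (6), use $\zeta(x_s,p)=sV(x_s)$, divide by $s$, and let $s\downarrow0$. This gives $a-\psi(p)\ge\langle w,V(p)\rangle-\varepsilon\|V(p)\|$. As the weights were arbitrary,
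$$\min_\lambda\ \max_{u\in\bar B(w,\varepsilon)}\ \sum_j\lambda_j\big[\psi(q_j)-\psi(p)-\langle u,\zeta(q_j,p)\rangle\big]\ge0.$$
The expression is affine in each variable, and the ball is weakly compact. The minimax theorem [19] therefore allows us to interchange the minimum and the maximum. So one $u\in\bar B(w,\varepsilon)$ satisfies the subgradient inequality at all the $q_j$. The finite intersection property in the weak topology completes the proof. □

**Theorem 1.** *Let $\zeta$ be a kernel and $\psi$ be $\zeta$-convex. Assume one of the following:*

*(a) $\dim H<\infty$ and $\zeta$ is continuous;*

*(b) $\zeta$ is regular.*

*Then $F+\partial_\zeta\psi$ is onto for every Lipschitz, $\zeta$-strongly monotone $F:H\to H$. In particular, every relaxed $\zeta$-proximal operator of $\psi$ is defined on all of $H$.*

*Proof.* (a) Replacing $F$ by $F-z$, it suffices to find a zero. Fix $o\in\operatorname{dom}\psi$. By (3), $\psi\ge-C_0(1+\|\cdot-o\|)$ for some $C_0>0$. The continuous functions
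$$\psi_n(p)=\inf_q\{\psi(q)+(C_0+n)\|p-q\|\}-1/n,\qquad n\ge1,$$
increase pointwise to $\psi$ and satisfy $-1-C_0(1+\|p-o\|)\le\psi_n(p)<\psi(p)$. Let $c$ be the $\zeta$-strong monotonicity constant of $F$. Choose $R>0$ with
$$cR^2>\tau\|Fo\|R+1+C_0(1+R)+\psi(o),$$
and put $U=\bar B(o,R)$.

Fix $n$. For $a\in U$, apply (3) at $a$ with $\psi_n(a)<t<\psi(a)$. Since $\zeta$ is uniformly continuous on bounded sets, the resulting $u$ satisfies
$$\psi(q)\ge\psi_n(p)+\langle u,\zeta(q,p)\rangle,\qquad q\in\bar B(o,n), \tag{7}$$
for all $p$ near $a$. Condition (7) is convex in $u$. A partition of unity thus gives a continuous $u_n:U\to H$ such that (7) holds with $u=u_n(p)$ for every $p\in U$.

Taking $q=o$ in (7), we obtain, for $\|p-o\|=R$,
$$\langle Fp+u_n(p),\zeta(p,o)\rangle\ge cR^2-\tau\|Fo\|R+\psi_n(p)-\psi(o)>0.$$
By (1), the boundary condition of Lemma 2 holds. Hence $u_n(p_n)=-Fp_n$ for some $p_n\in U$. Pass to a subsequence with $p_n\to p$. For fixed $q$ and $l$ and all large $n$,
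$$\psi(q)\ge\psi_l(p_n)-\langle Fp_n,\zeta(q,p_n)\rangle.$$
Letting $n\to\infty$ and then $l\to\infty$ gives $-Fp\in\partial_\zeta\psi(p)$.

(b) The graph $\mathcal G$ of $\partial_\zeta\psi$ is closed, because $\psi$ is lower semicontinuous and $\zeta$ is continuous. By (5), the range of $F+\partial_\zeta\psi$ is closed.

The range is also nonempty. By (3), some functional $\psi-\langle b,\zeta(\cdot,a)\rangle$ is bounded below. Lemma 1 and the local Lipschitz continuity of $\zeta$ give a point $p$ at which (6) holds with $w=0$ and a finite $\varepsilon$. By Lemma 4, $\partial_\zeta\psi(p)\ne\varnothing$.

It remains to prove that the range is open. Fix $(o,u_o)\in\mathcal G$. Choose $C,R>0$ so that (2) holds on $\bar B(o,3R)$ and $CR\le\delta/8$. Put
$$U=\bar B(o,R),\quad k=\zeta(\cdot,o),\quad M=\|u_o\|+1,\quad \beta=\max\Big\{\frac{2}{\delta R},\frac{16C(M+3)}{\delta^2}\Big\}.$$

*Step 1.* Let $(a,b)\in\mathcal G$ with $a\in U$ and $\|b\|\le M$, and let $0<\|r\|\le1$. We claim that there is $(p,u)\in\mathcal G$ with
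$$\beta\|\zeta(p,a)\|\le2\|r\|,\qquad \|u+\beta\zeta(p,a)-b-r\|\le\|r\|/4. \tag{8}$$
The functional
$$\Theta(x)=\psi(x)-\langle b+r,\zeta(x,a)\rangle+\tfrac\beta2\|\zeta(x,a)\|^2$$
satisfies $\Theta(x)\ge\Theta(a)-\|r\|\|\zeta(x,a)\|+\frac\beta2\|\zeta(x,a)\|^2$. Let $p$ be given by Lemma 1 with $\varepsilon=\delta\|r\|/16$. Since $\Theta(p)\le\Theta(a)$, the first inequality in (8) holds. In particular,
$$\|p-a\|\le\frac{2\|r\|}{\beta\delta}\le R\|r\|.$$

Put $w=b+r-\beta\zeta(p,a)$ and $\Delta=\zeta(x,a)-\zeta(p,a)$. Then $\|w\|\le M+3$, and Lemma 1 gives
$$\psi(x)-\psi(p)\ge\langle w,\Delta\rangle-\tfrac\beta2\|\Delta\|^2-\varepsilon\|x-p\|.$$
For $x$ near $p$, we have $\frac\beta2\|\Delta\|^2\le\varepsilon\|x-p\|$. Also, by (2),
$$|\langle w,\Delta-\zeta(x,p)\rangle|\le C(M+3)\frac{2\|r\|}{\beta\delta}\|x-p\|\le\frac{\delta\|r\|}{8}\|x-p\|.$$
Therefore (6) holds with $\|r\|/4$ in place of $\varepsilon$, and Lemma 4 proves the claim. Note that (8) implies $\|u-b\|\le4\|r\|$.

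*Step 2.* Let $\|y-u_o\|\le1/8$. Start from $(p_0,u_0)=(o,u_o)$ and put $r_n=y-u_n-\beta k(p_n)$. As long as $r_n\ne0$, obtain $(p_{n+1},u_{n+1})$ from Step 1 with $(a,b,r)=(p_n,u_n,r_n)$. By (8) and (2),
$$\|r_{n+1}\|\le\tfrac14\|r_n\|+\beta\|k(p_{n+1})-k(p_n)-\zeta(p_{n+1},p_n)\|\le\Big(\frac14+\frac{2CR}{\delta}\Big)\|r_n\|\le\tfrac12\|r_n\|.$$
The partial sums of $\|r_n\|$ are thus at most $1/4$. Inductively, $\|p_n-o\|\le R/4$ and $\|u_n-u_o\|\le1$, so Step 1 remains applicable. The sequence terminates or converges. In both cases, we obtain $(p,u)\in\mathcal G$ with $p\in U$ and $u+\beta k(p)=y$.

*Step 3.* For $x,p\in U$, inequality (2) gives $\|k(x)-k(p)-\zeta(x,p)\|\le\frac18\|\zeta(x,p)\|$. Thus $k$ is Lipschitz and $\zeta$-strongly monotone on $U$. On $X=\{(p,u)\in\mathcal G:p\in U\}$, define
$$G_t(p,u)=u+(1-t)\beta k(p)+tFp.$$
By (5), Lemma 3 applies. Step 2 shows that $G_0(X)$ contains a ball centered at $G_0(o,u_o)=u_o$. Hence $G_1(X)$ contains a ball centered at $Fo+u_o$. The range is nonempty, closed, and open, so it equals $H$.

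The last assertion of the theorem follows by taking $F=I-T$ and the functional $\rho\psi$. □

*Remark 1.* The $0$-DQCV hypothesis in [1, Theorem 1] says that $\min_j\langle w,\zeta(q_j,p)\rangle\le0$ for every $w\in H$, whenever $p\in\operatorname{conv}\{q_j\}$. Taking $-w\in\partial_\zeta\psi(p)$ gives $\psi(p)\le\max_j\psi(q_j)$. Under that hypothesis, an everywhere $\zeta$-subdifferentiable functional is therefore quasiconvex. Theorem 1 has no such limitation.

*Example 1.* On $\ell^2$, let $k(x)=x+\frac12\sin(x_1)e_2$ and $\psi=\|k\|^2$. With $S=1+\|p\|^2+\|q\|^2$, put
$$\zeta(q,p)=k(q)-k(p)+\frac{\|q-p\|^2}{20S^2}(q-p).$$
This is a smooth kernel with $\delta=1/2$ and $\tau=8/5$. Since $\|k(p)\|\le\frac32\|p\|$ and $\|p\|\|q-p\|\le\sqrt2S$,
$$\psi(q)-\psi(p)-\langle2k(p),\zeta(q,p)\rangle\ge\Big(\frac14-\frac{3\sqrt2}{20}\Big)\|q-p\|^2\ge0.$$
So Theorem 1(b) applies. In the $(x_1,x_2)$-plane, the set $\{\psi\le R^2\}$ has upper boundary $x_2=\sqrt{R^2-x_1^2}-\frac12\sin x_1$, which is not concave for large $R$. Hence $\psi$ is not quasiconvex, and $0$-DQCV fails.

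*Remark 2.* Continuity of $\zeta$ does not follow from (1), and it cannot be omitted. On $\mathbb R$, let $\psi(p)=p$, and let $\zeta(q,p)$ equal $q-p$ if $p,q<0$ and $(q-p)/2$ otherwise. Then $I+\partial_\zeta\psi$ omits $[1,2)$. Nor can $\zeta$-convexity be replaced by subdifferentiability on $\operatorname{dom}\psi$. For $\zeta(q,p)=q-p$ and the indicator functional of $\{0,1\}$, the range omits $(0,1)$.

We next show that part (a) does not extend to infinite dimensions. A different failure of surjectivity for continuous expansive mappings on Hilbert space was found by Ives and Preiss [20].

**Theorem 2.** *On $H=\ell^2\oplus\mathbb R$, there are a continuous kernel $\zeta$ and a continuous linear functional $\psi$ with the following properties. The operator $\partial_\zeta\psi$ is everywhere defined, single-valued, continuous, and of bounded range, but $cI+\partial_\zeta\psi$ has no zero for any $c>0$.*

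*Proof. Step 1: a mapping $\Phi$ on $\ell^2$.* Let $(X_j)_{j\ge1}$ be a dense sequence of finitely supported vectors. Choose distinct standard unit vectors $e_{n,j}$, $n,j\ge1$, with $e_{n,j}\perp X_1,\dots,X_j$. Put $\Phi_0=0$. Given a continuous $\Phi_{n-1}$, let
$$R_n(x)=\sup\{t\in(0,4^{-n}]:\ \operatorname{diam}\Phi_{n-1}(\bar B(x,t))\le2^{-n}\}.$$
This function is positive and $1$-Lipschitz. The open sets $U_{n,j}=\{x:\|x-X_j\|<R_n(x)/40\}$, $j\ge1$, cover $\ell^2$. Take a locally finite partition of unity $(\varphi_{n,j})_j$ subordinate to them, and put
$$E_n=\sum_j\sqrt{\varphi_{n,j}}\;e_{n,j},\qquad \Phi_n=\Phi_{n-1}+2^{-n}E_n,\qquad \Phi=\lim_n\Phi_n.$$
Then $\|E_n(x)\|=1$, values of different $E_n$ are orthogonal, $\Phi$ is continuous, and $\|\Phi(x)\|\le1$.

Let $j_n(x)$ be the least $j$ with $\varphi_{n,j}(x)>0$. If $j_n(x)\ge j_n(y)$, then $E_n(x)\perp X_{j_n(y)}$, and hence
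$$|\langle E_n(x),y\rangle|\le R_n(y)/40. \tag{9}$$
Taking $y=x$ gives $\langle E_n(x),cx+\Phi x\rangle\ge2^{-n}-c4^{-n}$, which is positive for large $n$. Thus
$$cx+\Phi x\ne0\qquad\text{for all }x\in\ell^2,\ c>0. \tag{10}$$

*Step 2: a kernel on $\ell^2$.* Let $d=\|x-y\|>0$, and let $n$ be the least index with $d\ge\max\{R_n(x),R_n(y)\}$. If $n\ge2$, minimality gives $\|\Phi_{n-2}x-\Phi_{n-2}y\|\le2^{1-n}$. Therefore
$$\|\Phi x-\Phi y\|\le2^{1-n}+2\sum_{l\ge n-1}2^{-l}=10\cdot2^{-n}.$$
The final bound also holds for $n=1$.

No $U_{n,j}$ contains both $x$ and $y$, so $E_n(x)\perp E_n(y)$. By symmetry, assume $j_n(x)\ge j_n(y)$. Then $\langle E_n(x),\Phi x-\Phi y\rangle=2^{-n}$, while $|\langle E_n(x),x-y\rangle|\le d/20$ by (9). In particular, $\Phi x\ne\Phi y$. The unit vectors $a$ and $b$ in the directions of $x-y$ and $\Phi x-\Phi y$ satisfy $\|a+b\|\ge\frac1{10}-\frac1{20}$. Equivalently,
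$$1+\langle a,b\rangle\ge\delta_0:=1/800.$$
Hence $\eta(x,y)=d(a+b)$, with $\eta(x,x)=0$, is a continuous kernel with constants $\delta_0$ and $2$. It satisfies $\langle\Phi x-\Phi y,\eta(x,y)\rangle\ge0$.

*Step 3: the functional.* Put $\varepsilon=\delta_0/2$, $\psi(x,t)=t$, and
$$\zeta\big((y,s),(x,t)\big)=\Big(\eta(y,x),\ s-t-\tfrac\varepsilon2\langle\Phi x+\Phi y,\eta(y,x)\rangle\Big).$$
The inner product of this vector with $(y-x,s-t)$ is at least
$$\delta_0\|y-x\|^2+|s-t|^2-\delta_0\|y-x\||s-t|\ge\tfrac{\delta_0}2\big(\|y-x\|^2+|s-t|^2\big).$$
The other conditions in (1) are immediate, so $\zeta$ is a continuous kernel. Also,
$$\big\langle(\varepsilon\Phi x,1),\zeta((y,s),(x,t))\big\rangle=s-t-\tfrac\varepsilon2\langle\Phi y-\Phi x,\eta(y,x)\rangle\le s-t.$$
Thus $(\varepsilon\Phi x,1)\in\partial_\zeta\psi(x,t)$.

Conversely, let $(u,\lambda)\in\partial_\zeta\psi(x,t)$. Testing with $y=x$ gives $\lambda=1$. Then $\langle u-\frac\varepsilon2(\Phi x+\Phi y),\eta(y,x)\rangle\le0$ for all $y$. Take $y=x+r(u-\varepsilon\Phi x)$, divide by $r$, and let $r\downarrow0$. We get $\delta_0\|u-\varepsilon\Phi x\|^2\le0$. Hence $\partial_\zeta\psi(x,t)=\{(\varepsilon\Phi x,1)\}$, and (10) completes the proof. □

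## 4. Formulation of the System and Solvability

Let $\Lambda=\{1,\dots,m\}$, let $H_i\ne\{0\}$ be real Hilbert spaces, and give $\mathbf H=\prod_iH_i$ the norm $(\sum_i\|p_i\|^2)^{1/2}$. For $i\in\Lambda$, let $g_i,h_i,T_i:H_i\to H_i$, $A_i:\mathbf H\to H_i$, $\psi_i:H_i\times H_i\to\mathbb R\cup\{+\infty\}$, and $\rho_i>0$. Put
$$F_i(p)=h_i(p_i)-g_i(p_i)+\rho_iA_i(p),\qquad P_i=I-T_i,\qquad B_i(p)=F_i(p)-P_ih_i(p_i).$$
The SENMVLI of [1] asks for $p\in\mathbf H$ such that, for each $i\in\Lambda$, $h_i(p_i)\in\operatorname{dom}\psi_i(\cdot,p_i)$ and
$$\langle F_i(p),\zeta_i(q_i,h_i(p_i))\rangle\ge\rho_i\psi_i(h_i(p_i),p_i)-\rho_i\psi_i(q_i,p_i),\qquad q_i\in H_i. \tag{11}$$
We use the following assumptions.

- **(H1)** $\zeta_i$ is a kernel with constants $\delta_i,\tau_i$, and $T_i$ is as in Definition 5 with constant $\alpha_i\ge0$. We put $c_i=\tau_i/(\alpha_i+\delta_i)$.
- **(H2)** $g_i,h_i,A_i$ are Lipschitz, $h_i$ is $\mu_i$-strongly monotone, and $A_i$ is $\nu_{ij}$-Lipschitz in its $j$th argument for $j\ne i$. We put $\nu_{ii}=0$.
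- **(H3)** For each $a\in H_i$, the functional $\psi_i(\cdot,a)$ is proper, and $J_i^a=(P_i+\rho_i\partial_{\zeta_i}\psi_i(\cdot,a))^{-1}$ is defined on all of $H_i$.
- **(H4)** $\|J_i^az-J_i^bz\|\le\xi_i\|a-b\|$ for all $a,b,z\in H_i$, where $0\le\xi_i<\mu_i$.

Assumption (H3) is presupposed in [1, (32)], where it rests on $0$-DQCV. We write $h$, $B$, and $J^p$ for the mappings on $\mathbf H$ with components $h_i$, $B_i$, and $J_i^{p_i}$.

Inequality (11) says that $-F_i(p)\in\rho_i\partial_{\zeta_i}\psi_i(\cdot,p_i)(h_i(p_i))$. As in [1, Lemma 2], the system is therefore equivalent to
$$h(p)=J^p(-B(p)). \tag{12}$$

**Definition 6.** A triple $(p,q,x)\in\mathbf H\times\mathbf H\times H_i$ is *$i$-admissible* if $p$ and $q$ differ exactly in the $i$th component and $\|x-h_i(p_i)\|\le\xi_i\|p_i-q_i\|$. In that case, $\|x-h_i(q_i)\|\ge(\mu_i-\xi_i)\|p_i-q_i\|>0$. Let $n$ be the unit vector in the direction of $\zeta_i(x,h_i(q_i))$. The *$i$th modulus* is
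$$\kappa_i=\inf\frac{\langle B_i(p)-B_i(q)+P_ix-P_ih_i(q_i),\,n\rangle}{\|p_i-q_i\|}, \tag{13}$$
where the infimum runs over all $i$-admissible triples.

The vector paired with $n$ in (13) also equals $F_i(p)-F_i(q)+P_ix-P_ih_i(p_i)$. The modulus depends on $\psi_i$ only through $\xi_i$. By (H1), every admissible triple satisfies
$$\langle P_ix-P_ih_i(q_i),n\rangle\ge\kappa_i^0\|p_i-q_i\|,\qquad \kappa_i^0:=(\mu_i-\xi_i)/c_i>0. \tag{14}$$
We denote the spectral radius by $r(\cdot)$.

**Theorem 3.** *Assume (H1)–(H4) and*
$$\kappa_i>0\quad(i\in\Lambda),\qquad r(\Gamma)<1,\quad\text{where }\Gamma=(\rho_i\nu_{ij}/\kappa_i)_{i,j}. \tag{15}$$
*Then (11) has a unique solution $p^*$. More generally, for each $f\in\mathbf H$, the system with $F_i-f_i$ in place of $F_i$ has a unique solution $p(f)$, and, componentwise,*
$$\big(\|p_i(f)-p_i(f')\|\big)_i\le(I-\Gamma)^{-1}\big(\|f_i-f_i'\|/\kappa_i\big)_i. \tag{16}$$
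*Assumption (H3) is automatic if all $\psi_i(\cdot,a)$ are $\zeta_i$-convex and each $\zeta_i$ is either regular, or continuous with $\dim H_i<\infty$.*

*Proof.* The last assertion is Theorem 1. Put $\mu_0=\min_i(\mu_i-\xi_i)$. For each $z\in\mathbf H$, the mapping $p\mapsto h(p)-J^pz$ is $\mu_0$-strongly monotone. It has a Lipschitz constant $\lambda_0$ independent of $z$. Hence it has a unique zero $\pi(z)$, and $\pi$ is Lipschitz with constant $L_\pi=\max_ic_i/\mu_0$. Define
$$D=B\circ\pi,\qquad G_t=I+tD,\quad 0\le t\le1.$$
By (12), the solutions of the system perturbed by $f$ are exactly the points $\pi(z)$ with $G_1z=f$.

Let $p=\pi(z)$, $q=\pi(z')$, $d_i=\|p_i-q_i\|$, and $y=G_tz-G_tz'$. We claim that
$$\big((1-t)\kappa_i^0+t\kappa_i\big)d_i-t\rho_i\sum_j\nu_{ij}d_j\le\|y_i\|. \tag{17}$$
This is clear if $d_i=0$. Otherwise, put $x=J_i^{q_i}z_i$, and let $\tilde q$ be obtained from $p$ by replacing $p_i$ with $q_i$. Since $h_i(p_i)=J_i^{p_i}z_i$, assumption (H4) shows that $(p,\tilde q,x)$ is $i$-admissible.

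The vectors $z_i-P_ix$ and $z_i'-P_ih_i(q_i)$ are $\zeta_i$-subgradients of the same functional $\rho_i\psi_i(\cdot,q_i)$, at $x$ and $h_i(q_i)$ respectively. By (4),
$$\langle z_i-z_i',n\rangle\ge\langle P_ix-P_ih_i(q_i),n\rangle.$$
Consequently,
$$\begin{aligned}\langle y_i,n\rangle\ge{}&(1-t)\langle P_ix-P_ih_i(q_i),n\rangle\\&+t\langle B_i(p)-B_i(\tilde q)+P_ix-P_ih_i(q_i),n\rangle+t\rho_i\langle A_i(\tilde q)-A_i(q),n\rangle.\end{aligned}$$
Now (14), (13), and (H2) give (17).

The matrix $\mathcal M=\operatorname{diag}(\kappa_i)(I-\Gamma)$ has a nonnegative inverse, by the Neumann series. Thus $v=(1,\dots,1)\mathcal M^{-1}$ has positive entries. Multiplying (17) by $v_i$ and summing, we obtain
$$\sum_i\big((1-t)v_i\kappa_i^0+t\big)d_i\le\sum_iv_i\|y_i\|.$$
The coefficients on the left are bounded away from zero, uniformly in $t$. Since $z-z'=y-t(Bp-Bq)$, there is $K>0$ such that
$$\|z-z'\|\le K\|G_tz-G_tz'\|,\qquad z,z'\in\mathbf H,\ t\in[0,1]. \tag{18}$$
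As $G_0=I$, Lemma 3 shows that every $G_t$ is a bijection. This proves existence and uniqueness. Estimate (16) follows from (17) with $t=1$ and $\mathcal M^{-1}\ge0$. □

We now compare (15) with the earlier conditions.

**Corollary 1.** *Assume (H1)–(H3) and the Lipschitz inequality in (H4). Let $\lambda_{T_i},\lambda_{h_i}$ be Lipschitz constants of $T_i,h_i$, and let $\sigma_i$ be a Lipschitz constant of $g_i-\rho_iA_i$ in the $i$th argument. If*
$$\xi_i+\sqrt{1-2\mu_i+\lambda_{h_i}^2}+c_i(\sigma_i+\lambda_{T_i}\lambda_{h_i})+\sum_kc_k\rho_k\nu_{ki}<1,\qquad i\in\Lambda, \tag{19}$$
*then $\xi_i<\mu_i$ for all $i$, and (15) holds.*

*Proof.* Since $\lambda_{h_i}\ge\mu_i$, the square root is at least $1-\mu_i$. Thus (19) gives $\xi_i<\mu_i$. By (13), (14), and (19),
$$c_i\kappa_i\ge\mu_i-\xi_i-c_i(\sigma_i+\lambda_{T_i}\lambda_{h_i})>\sum_kc_k\rho_k\nu_{ki}.$$
The row vector $v=(c_i\kappa_i)_i$ is therefore positive and satisfies $v\Gamma<v$. Hence $r(\Gamma)<1$. □

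With the constant $\sigma_i$ of [1, (41)], condition (19) is the contraction requirement in [1, (33)]. Thus Theorem 3 contains [1, Theorem 2].

**Corollary 2.** *Assume (H1)–(H4) with $g_i=h_i=I$ and $T_i=0$. Suppose that there are $a_i>0$ and $\chi_i\in(0,1]$ such that every increment $f$ of $A_i$ caused by an increment $d$ of its $i$th argument satisfies*
$$\langle f,d\rangle\ge\max\{a_i\|d\|^2,\ \chi_i\|f\|\|d\|\}.$$
*Assume that*
$$\phi_i:=\arccos\chi_i+\arccos(\delta_i/\tau_i)+\arcsin\xi_i<\pi/2,$$
*and put $\ell_i=a_i\chi_i^{-1}\cos\phi_i$. Then $\kappa_i\ge\rho_i\ell_i-\xi_i$. If all $\psi_i(\cdot,a)$ are indicator functionals, then (11) has a unique solution whenever $r((\nu_{ij}/\ell_i)_{i,j})<1$.*

*Proof.* For an admissible triple, the angle between $n$ and $d=p_i-q_i$ is at most $\theta=\arccos(\delta_i/\tau_i)+\arcsin\xi_i$. Decomposing $f$ along $d$ and $d^\perp$ gives
$$\langle f,n\rangle\ge\frac{\langle f,d\rangle}{\|d\|}\big(\cos\theta-\tan(\arccos\chi_i)\sin\theta\big)\ge\ell_i\|d\|.$$
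The vector in (13) is $\rho_if+x-p_i$, which proves the bound on $\kappa_i$. For indicator functionals, neither (11) nor $J_i^a$ depends on $\rho_i$. We may therefore take all $\rho_i$ large and apply Theorem 3. □

*Remark 3.* If $A_i$ is $a_i$-strongly monotone and $L_i$-Lipschitz in its $i$th argument, one may take $\chi_i=a_i/L_i$. If it is also a gradient in that argument, one may take $\chi_i=2\sqrt{a_iL_i}/(a_i+L_i)$. Let $\zeta_i(q,p)=q-p$ and consider indicator functionals. For $m=1$, Corollary 2 requires only $\xi_1<\chi_1$, which gives the thresholds of [9, 10]. For $\xi_i=0$, it requires $r((\nu_{ij}/a_i)_{i,j})<1$, which is the unweighted P-matrix condition of [11].

The next theorem shows that (15) is exact for each choice of linear finite-dimensional data.

**Theorem 4.** *Fix finite-dimensional spaces $H_i$, linear kernels $\zeta_i(p,q)=C_i(p-q)$, and linear mappings $g_i,h_i,T_i$ satisfying (H1) and (H2). Fix also linear $A_i^0:H_i\to H_i$ and numbers $\rho_i>0$, $\nu_{ij}\ge0$ ($j\ne i$), and $0\le\xi_i<\mu_i$. Consider all systems (11) in which*
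$$A_i(p)=A_i^0p_i+\sum_{j\ne i}A_{ij}p_j+b_i,\qquad A_{ij}\text{ linear},\ \|A_{ij}\|\le\nu_{ij},\ b_i\in H_i,$$
*and the $\psi_i(\cdot,a)$ are proper lower semicontinuous convex functionals satisfying (H4). These systems have the same moduli. If (15) holds, all of them are uniquely solvable. If (15) fails, one of them has infinitely many solutions and another has none.*

*Proof.* The moduli do not involve $A_{ij}$ or $b_i$, and Theorem 3 gives sufficiency. Suppose that (15) fails. Put $Q_i=h_i-g_i+\rho_iA_i^0$. By homogeneity and compactness, there are $d_i,e_i\in H_i$ with $\|d_i\|=1$ and $\|e_i\|\le\xi_i$ such that
$$\kappa_i=\langle Q_id_i-P_ie_i,n_i\rangle,\qquad v_i=h_id_i-e_i\ne0,\qquad n_i=C_iv_i/\|C_iv_i\|.$$
Write $\kappa_i^\pm=\max\{\pm\kappa_i,0\}$. Let $\varphi_i(sv_i)=\frac12\kappa_i^-\|C_iv_i\|s^2$, and let $\varphi_i=+\infty$ off the line $\mathbb Rv_i$. Then
$$\partial_{\zeta_i}\varphi_i(sv_i)=\{u:\langle u,n_i\rangle=\kappa_i^-s\}.$$
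Define
$$\rho_i\psi_i(x,a)=\varphi_i(x-\langle a,d_i\rangle e_i)-\langle a,d_i\rangle\langle P_ie_i,C_ix\rangle.$$
The $\zeta_i$-subdifferential of this functional in $x$ is $\partial_{\zeta_i}\varphi_i(x-\langle a,d_i\rangle e_i)-\langle a,d_i\rangle P_ie_i$. Hence $J_i^az=J_i^0z+\langle a,d_i\rangle e_i$, and (H4) holds. For $\beta\in[0,1]$, put $A_{ij}p_j=-\beta\nu_{ij}\langle p_j,d_j\rangle n_i$.

The mapping $p_i\mapsto h_ip_i-\langle p_i,d_i\rangle e_i$ is injective, since $\xi_i<\mu_i$, and it sends $d_i$ to $v_i$. The domain condition in (11) thus forces $p_i=t_id_i$. The system reduces to
$$\kappa_i^+t_i-\beta\rho_i\sum_j\nu_{ij}t_j=-\rho_i\langle b_i,n_i\rangle,\qquad i\in\Lambda.$$
If some $\kappa_i\le0$, take $\beta=0$. Otherwise, take $\beta=1/r(\Gamma)$, and recall that $r(\Gamma)$ is an eigenvalue of $\Gamma$ by the Perron–Frobenius theorem. In both cases, the square linear system is singular. It has infinitely many solutions for $b=0$ and none for a suitable $b$. □

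## 5. Proximal Iterative Scheme and Its Stability

Assume the hypotheses of Theorem 3 and keep the notation of its proof. Let $\ell$ be a Lipschitz constant of $D$, fix a positive integer $N\ge2K\ell$, and let $L>0$ be a Lipschitz constant of $B/N$. Choose
$$0<s\le\min\Big\{1,\frac{\mu_0}{132LL_\pi}\Big\},\qquad 0<\gamma\le\min\Big\{1,\frac{\mu_0}{\lambda_0^2}\Big\},\qquad s_k=32^{-k}s. \tag{20}$$
For $\omega=(p,w_0,\dots,w_{N-1})\in\mathbf H^{N+1}$, put $w_N=0$ and
$$\mathcal V(\omega)=\Big(J^pw_0-h(p),\ \big(s_k[w_{k+1}-w_k-B(p)/N]\big)_{k=0}^{N-1}\Big).$$
By (12), the only zero $\omega^*$ of $\mathcal V$ is given by $p=p^*$ and $w_k^*=-(1-k/N)B(p^*)$.

**Iterative Algorithm 1.** Given $\omega_0$, compute
$$\omega_{n+1}=\omega_n+\gamma\mathcal V(\omega_n)+\varepsilon_n,$$
where $\varepsilon_n$ is a computational error. Each step evaluates each proximal operator once.

**Theorem 5.** *Under the hypotheses of Theorem 3 and (20), put $c=\min\{32^{1-N}s/16,\ \mu_0/4\}$. There is $C>0$ such that*
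$$\|\omega_n-\omega^*\|\le C\Big((1-\gamma c)^n\|\omega_0-\omega^*\|+\sum_{j<n}(1-\gamma c)^{n-1-j}\|\varepsilon_j\|\Big).$$
*In particular, the exact scheme converges linearly, and $\omega_n\to\omega^*$ if and only if $\varepsilon_n\to0$.*

*Proof.* Put $z_k=G_{k/N}^{-1}(w_k)$. Then $z_0=w_0$, and $z_N=z^*$ is the zero of $G_1$. Define
$$e_k=w_{k+1}-w_k-\frac{Dz_k}{N},\qquad b=\|p-\pi(w_0)\|,\qquad W=\sum_{k<N}4^k\|e_k\|,\qquad V=W+\frac{b}{16L_\pi}.$$
Since $e_k=G_{(k+1)/N}z_{k+1}-G_{(k+1)/N}z_k$, estimate (18) gives $\|z_{k+1}-z_k\|\le K\|e_k\|$. Moreover,
$$w_k-w_k^*=G_{k/N}z_k-G_{k/N}z^*,\qquad \|p-p^*\|\le b+L_\pi\|z_0-z^*\|.$$
So $\|\omega-\omega^*\|$ is at most a constant times $V(\omega)$. Conversely, $V$ is Lipschitz and $V(\omega^*)=0$. It therefore suffices to prove
$$V(\omega+\gamma\mathcal V(\omega))\le(1-\gamma c)V(\omega). \tag{21}$$

Mark the values at $\omega+\gamma\mathcal V(\omega)$ by a superscript $+$. Then $w_k^+-w_k=\gamma s_k(e_k+f_k)$, where
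$$f_k=\frac{Dz_k-B(p)}{N},\qquad \|f_k\|\le\frac12\sum_{j<k}\|e_j\|+Lb.$$
The mapping $w_k\mapsto Dz_k/N$ is $\frac12$-Lipschitz. Hence
$$\|e_k^+\|\le\Big(1-\frac{\gamma s_k}2\Big)\|e_k\|+\frac32\gamma s_k\|f_k\|+\|w_{k+1}^+-w_{k+1}\|,$$
where the last term vanishes for $k=N-1$. Put $S=\sum_k8^{-k}\|e_k\|$. Since $\sum_k8^{-k}\|f_k\|\le S/14+8Lb/7$, summation gives
$$W^+-W\le\gamma s\Big(-\frac S4+\frac74\sum_k8^{-k}\|f_k\|\Big)\le\gamma s\Big(-\frac S8+2Lb\Big).$$
The strong monotonicity of $p\mapsto h(p)-J^pw_0$ and the bound on $\gamma$ give $\|p^+-\pi(w_0)\|\le(1-\gamma\mu_0/2)b$. Therefore
$$b^+\le(1-\gamma\mu_0/2)b+L_\pi\gamma s(\|e_0\|+Lb).$$
Combining these estimates with the bound on $s$, we obtain
$$V^+-V\le-\frac{\gamma s}{16}S-\frac{\gamma\mu_0}{64L_\pi}b.$$
As $S\ge32^{1-N}W$, this proves (21). Finally, if $\omega_n\to\omega^*$, then $\varepsilon_n\to0$ by the continuity of $\mathcal V$. □

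## 6. A Proximal Dynamical System

With unit rate parameters, the dynamical system of [1] is $\dot p=J^p(-B(p))-h(p)$. It need not be stable under (15).

*Example 2.* Let $m=1$, and regard $H_1=\mathbb C$ as a real space. Take $g_1=h_1=I$, $T_1=0$, $\psi_1=0$, $\xi_1=0$, $\rho_1=1$, and
$$\zeta_1(p,q)=e^{\mathrm i\pi/3}(p-q),\qquad A_1p=e^{2\mathrm i\pi/3}p.$$
Then $\kappa_1=1/2$ and $\Gamma=0$, so (15) holds. The dynamical system above is $\dot p=e^{-\mathrm i\pi/3}p$, whose nonzero trajectories are unbounded. Condition (19) fails here, since $c_1\sigma_1\ge\sqrt3$.

We therefore use the auxiliary variables of Section 5 and consider
$$\dot p=J^pw_0-h(p),\qquad \dot w_k=s_k\big(w_{k+1}-w_k-B(p)/N\big)\quad(0\le k<N),\qquad w_N=0. \tag{22}$$

**Theorem 6.** *Under the hypotheses of Theorem 3, and with $N,s,c$ as in Section 5, system (22) has a unique global solution for every initial value. There is $C>0$, independent of that value, such that*
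$$\|\omega(t)-\omega^*\|\le Ce^{-ct}\|\omega(0)-\omega^*\|,\qquad t\ge0.$$

*Proof.* The system is $\dot\omega=\mathcal V(\omega)$, and $\mathcal V$ is globally Lipschitz. This gives existence and uniqueness. Since $V$ is Lipschitz and (21) holds for all small $\gamma>0$,
$$V(\omega(t+\gamma))\le V\big(\omega(t)+\gamma\mathcal V(\omega(t))\big)+o(\gamma)\le(1-\gamma c)V(\omega(t))+o(\gamma).$$
Thus the continuous function $e^{ct}V(\omega(t))$ has nonpositive upper right Dini derivative, so it is nonincreasing. The assertion follows because $V(\omega)$ is comparable to $\|\omega-\omega^*\|$. □

## 7. Conclusion

Under (H1)–(H4), the contraction condition of [1] can be replaced by the spectral condition (15). This condition is exact for linear finite-dimensional data in the sense of Theorem 4, and it suffices for the convergence of the methods in Sections 5 and 6. For $\zeta$-convex functionals, diagonal quasi-concavity is unnecessary if the kernel is regular, or if it is continuous and the space is finite-dimensional.

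We have not determined the weakest regularity of the kernel that suffices in infinite dimensions. In particular, Theorems 1 and 2 leave the case of $C^1$ kernels open. The rate $c$ decreases exponentially with $N$, and we do not claim that it is optimal.
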